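\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\wh}{\widehat}

\title{Forgetting by Example:\\ A Square-Root Law for Machine Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of a deletion request an unlearning algorithm has to see. The algorithm is told the size of the forget set and is shown $k$ random members of it. It must then certifiably remove the whole set, including the points it was never shown.

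We answer the question for every bounded loss. Let $N$ be the sample complexity of learning the problem with differential privacy, so that privacy alone absorbs about $n/N$ deletions from a dataset of size $n$. With $k$ examples, the deletion capacity is $\min\{n,\ k+\sqrt{k}\,n/N\}$, up to logarithmic factors and a modest change in the parameters of $N$. The algorithm is a general reduction from private learning. The converse holds even if the whole training set is stored.

For convex losses in dimension $d$, the worst-case capacity is $\widetilde\Theta(\min\{n,\ k+n\sqrt{k/d}\})$. For large $n$, about $\sqrt d$ examples are therefore necessary and sufficient for the $n/d^{1/4}$ capacity of the Newton update, and about $d$ for deleting a constant fraction of the data.
\end{abstract}

\section{Introduction}

An unlearning algorithm receives a model trained on a dataset $S$ and a set $U\subseteq S$ of points to delete. Its output should be indistinguishable from a model trained without $U$. \citet{sekhari} measured such algorithms by their \emph{deletion capacity}, the number of points that can be removed before the test loss degrades. For convex losses they compared two approaches. Differentially private (DP) training never looks at $U$ and supports about $n/\sqrt d$ deletions. A Newton update reads all of $U$ and supports $n/d^{1/4}$. Their title draws the lesson that one should remember what one wants to forget.

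Many requests fall between these two cases. An audit may find a few records from a large contaminated batch. A data owner may know how many records it contributed, yet be able to produce only some specimens. Even if the complete set exists somewhere, collecting it again is an unattractive first step towards erasing it.

The usual tools do little here. Retraining is unavailable at any computational cost, because the algorithm does not know which points remain. It could delete the $k$ points it has seen and let privacy cover the others, but this only adds $k$ to the capacity. The unseen points need not share any recognizable feature with the seen ones. This leads to our question:

\begin{center}
\emph{How many points can be forgotten by an algorithm that sees only $k$ of them?}
\end{center}

\paragraph{Our contributions.} We show that the $k$ examples \emph{multiply} the capacity of differential privacy by $\sqrt k$.
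\begin{itemize}
\item We turn any $(1,\delta')$-DP learner on $N$ samples, with $\delta'$ polynomially small, into an unlearning algorithm. It removes an $\alpha$ fraction of the data after seeing $\widetilde O(1+\alpha^2N^2)$ of the deleted points. Its output is close to retraining in total variation, and it stores $\widetilde O(N^2)$ training points. No structure is required of the loss or of the learner.
\item We prove the converse. An algorithm that removes an $\alpha$ fraction from $k\le\alpha n/2$ examples yields a DP learner on $\widetilde O(\sqrt k/\alpha)$ samples, regardless of its storage and running time.
\item For convex losses we determine the whole trade-off up to logarithmic factors and give efficient algorithms. In particular, the Newton update keeps its capacity when it reads only $\widetilde O(\sqrt d)$ deleted points.
\end{itemize}

\subsection{Related work}

Certified unlearning goes back to \citet{ginart} and \citet{guo}, and we use the framework of \citet{sekhari}. Both ends of our trade-off have been studied for convex losses. \citet{huang} determined the capacity of algorithms that rely on privacy alone. With full access to $S$ and $U$, \citet{allouah} obtained dimension-free capacity, and \citet{regehr} nearly determined the optimal risk for smooth strongly convex losses. Other lower bounds limit what is known about the \emph{retained} data \citep{cherapanamjeri,radic,cheng}. They give the algorithm all of $U$, so their obstructions disappear when $S$ is stored. Ours does not.

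Partly identified forget sets have been studied empirically, as few-shot unlearning \citep{yoon} and corrective unlearning \citep{goel}. We know of no earlier capacity bound in this setting that certifies removal of the entire forget set, beyond what privacy already gives.

Several ingredients have precedents. Estimating an exponential by a randomly truncated series is standard in exact simulation \citep{beskos}, and our sampling task resembles a Bernoulli factory \citep{keane}. Lemma~\ref{lem:dom} bounds a family of likelihoods discounted by distance. \citet{fitzsimons} used such an envelope for private multiplicative weights to obtain pure DP query release; our bound applies to an arbitrary private algorithm. The converse hides a retained point among deleted copies, in the spirit of \citet{clones}. A square-root saving of a similar kind appears in user-level privacy \citep{ghazi}. There the samples come from the data to be used, whereas ours come from the data to be subtracted.

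\section{Preliminaries}

Let $f:\cW\times\cZ\to[0,1]$ be a measurable loss on standard Borel spaces. For a distribution $\cD$ on $\cZ$, write $F(w)=\E_{z\sim\cD}f(w,z)$ and $F^*=\inf_wF(w)$. The empirical loss on $S$ is $\wh F_S$. We write $P\approx_{\eps,\delta}Q$ if $P(E)\le e^\eps Q(E)+\delta$ and $Q(E)\le e^\eps P(E)+\delta$ for all events $E$.

Throughout, the target risk $\gamma\in(0,1/2)$ is a constant, $\eps\in[0,1]$, $0<\delta\le\gamma/400$, and
\[
\Lambda=\ln(n/\delta).
\]
The positive constants $c,C$ depend only on $\gamma$ unless stated otherwise. Tildes hide powers of $\Lambda$.

\subsection{Learning}

We identify a randomized algorithm's output with its law. A learner $M:\cZ^N\to\cW$ is $(\eps,\delta)$-DP if $M(y)\approx_{\eps,\delta}M(y')$ whenever $y,y'$ differ in one entry. Its output law on $N$ independent draws from $\cD$ is $M(\cD^N)$. It has \emph{excess risk} $\gamma$ if $\E_{w\sim M(\cD^N)}F(w)-F^*\le\gamma$ for all $\cD$.

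\begin{definition}[Private sample complexity]
$N(\gamma,\delta)$ is the least $N\ge1$ for which some $(1,\delta)$-DP learner on $N$ samples has excess risk $\gamma$. It is infinite if there is no such learner.
\end{definition}

\subsection{Unlearning}

Training on $S\in\cZ^n$ produces a model $A(S)$ and stored statistics $T(S)$. A request is a set $U\subseteq[n]$ of positions, and $S\setminus U$ is the remaining subsequence. The \emph{view} of $U$ consists of the number $|U|$ and of $\min\{k,|U|\}$ positions drawn from $U$ uniformly without replacement, together with their data points. The unlearning algorithm $\bar A$ receives the view, $A(S)$ and $T(S)$. Let $Q(S,U)$ be the law of its output, over the view and all coins.

\begin{definition}[Unlearning from $k$ examples]
A scheme $(A,T,\bar A)$ is $(\eps,\delta)$-unlearning for $m$ deletions if
\[
Q(S,U)\approx_{\eps,\delta}Q(S\setminus U,\emptyset)\qquad\text{for all }S\in\cZ^n\text{ and }|U|\le m.
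\]
\end{definition}

For $k\ge m$ the whole request is visible, and this is the definition of \citet{sekhari}. The request itself is always worst-case.

\begin{definition}[Deletion capacity]
The capacity $m_k$ is the largest $m<n$ for which some scheme is $(\eps,\delta)$-unlearning for $m$ deletions and satisfies, for all $\cD$,
\[
\E_{S\sim\cD^n}\Big[\max_{|U|\le m}\ \E_{w\sim Q(S,U)}F(w)\Big]-F^*\le\gamma.
\]
We set $m_k=0$ if there is no such scheme.
\end{definition}

As in \citet{regehr}, the request may depend on $S$ but not on the algorithm's coins.

\subsection{The private baseline}

Suppose that we run a private learner on $N$ random points of $S$. A request of size $m$ touches about $mN/n$ of them, so group privacy hides it as long as $m$ is at most roughly $n/N$. For convex losses $N$ is about $\sqrt d$, which gives the familiar $n/\sqrt d$. We compare $m_k$ with this baseline.

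\section{Our results}\label{sec:results}

\subsection{A square-root law for every loss}

\begin{theorem}\label{thm:main}
For every loss $f$ and every $k\ge C\Lambda$, the following hold.
\begin{enumerate}
\item[(a)] Let $N_+=N(\gamma/2,\delta/(20n))$. If $N_+\le cn/\Lambda$, then, even for $\eps=0$,
\[
m_k\ge\Big\lfloor c\min\Big\{n,\ k+\frac{\sqrt k}{\Lambda^{3/2}}\cdot\frac n{N_+}\Big\}\Big\rfloor.
\]
\item[(b)] Let $N_-=N(2\gamma,\delta)$. Then, even for $\eps=1$ and $T(S)=S$,
\[
m_k\le\max\Big\{2k,\ C\Lambda^3,\ C\sqrt{k\Lambda}\cdot\frac n{N_-}\Big\}.
\]
\end{enumerate}
\end{theorem}

The two bounds evaluate the private sample complexity at different parameters. They match up to logarithmic factors whenever $N_+$ and $N_-$ do. The additive $k$ accounts for requests that are seen in full, which can be handled by storing $S$ and retraining. The other term needs only $\widetilde O(N_+^2)$ stored points.

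Three consequences are worth recording. First, the number of examples needed to forget a small constant fraction of a large dataset is about $N^2$. Second, seeing half of the request gives capacity about $\min\{n,(n/N)^2\}$, the square of the private baseline. Seeing all of it gives order $n$, so the second half can be worth far more than the first. Third, convexity plays no role. For finite $\cW$ the exponential mechanism gives $N_+=O(\log|\cW|)$ \citep{klnrs}, so $\widetilde O(\log^2|\cW|)$ examples suffice to delete a constant fraction.

\subsection{Unlearning from examples forces privacy}

Part (b) holds because an algorithm that sees only part of the request must also protect the points that it \emph{keeps}.

\begin{lemma}\label{lem:decoy}
Suppose a scheme is $(1,\delta)$-unlearning for $m$ deletions, where $\Lambda\le k\le m/2$. Set $s=\lceil32\sqrt{k\Lambda}\rceil$ and $g=\lfloor m/(2s)\rfloor$. Let $B(S)=Q(S,U^*)$, where $U^*$ consists of the last $m$ positions. Then
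\[
B(S)\approx_{5,\,172\delta}B(S')
\]
whenever $S$ and $S'$ differ in at most $g$ positions.
\end{lemma}

To see why, put $s$ copies of $z$ and $s$ copies of $z'$ in the dataset, and request the deletion of all but one of these $2s$ points. Each revealed example changes the log-odds that the survivor is $z$ by $O(1/s)$. Over $k$ examples, these changes add up to about $\sqrt k/s$. A request of size $m$ has room for about $m/(2s)$ such pairs, and the same bound holds for all pairs together. The proofs of the lemma and of Theorem~\ref{thm:main} are in Appendix~\ref{app:results}.

\subsection{Convex loss functions}

Let $\mathcal F_d$ be the class of $[0,1]$-valued losses that are convex and $1$-Lipschitz on the unit ball $\cW\subset\mathbb R^d$.

\begin{corollary}\label{cor:convex}
Let $\gamma\le0.01$, $\delta\le1/\sqrt d$, $k\ge C\Lambda$ and $n\ge C\sqrt d\,\Lambda^{3/2}$. Then
\[
\min_{f\in\mathcal F_d}m_k=\widetilde\Theta\big(\min\{n,\ k+n\sqrt{k/d}\}\big).
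\]
The upper bound holds already for mean estimation with a strongly convex quadratic loss.
\end{corollary}

For $n\ge d$, capacity $n/d^{1/4}$ thus takes $\widetilde\Theta(\sqrt d)$ examples, and capacity $\Omega(n)$ takes $\widetilde\Theta(d)$. At constant $\eps$, simple efficient algorithms reach these rates.

\begin{theorem}\label{thm:eff}
Let $f\in\mathcal F_d$, $0<\eps<1$ and $k\ge C$.
\begin{enumerate}
\item[(a)] If $n\ge Cd$, a scheme that stores $S$ and evaluates $O(n+k)$ subgradients has capacity at least $\lfloor cn\min\{1,\ \eps\sqrt{k/d}/\ln(1/\delta)\}\rfloor$.
\item[(b)] Suppose $f$ is $\mu$-strongly convex and $\beta$-smooth with $\kappa$-Lipschitz Hessian, and its empirical minimizers are stationary points. If $n\ge C$, a deterministic learner that stores only the minimizer and its Hessian supports capacity at least
\[
\Big\lfloor cn\min\Big\{\frac{\sqrt\eps}{(d\ln(1/\delta))^{1/4}},\ \frac{\eps\sqrt{k/d}}{\ln(1/\delta)}\Big\}\Big\rfloor.
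\]
In this part $c,C$ also depend on $\mu,\beta,\kappa$.
\end{enumerate}
\end{theorem}

The first term in (b) is the capacity proved by \citet{sekhari}, whose analysis also uses stationarity. It is reached at $k=\sqrt d\ln^{3/2}(1/\delta)/\eps$, independently of $n$. Appendix~\ref{app:convex} gives both algorithms.

\section{Unlearning algorithms}\label{sec:alg}

We now describe the reduction behind Theorem~\ref{thm:main}(a). Fix $m\le n/2$, a default model $w_0$, and a $(1,\delta_0)$-DP learner $M$ on $N$ samples. By permuting its input at random, we may assume that $M$ is symmetric. Set
\begin{gather*}
\eta=\delta/20,\qquad\delta_0=\eta/n,\qquad L=16\ln(n/\eta),\qquad\lambda=NL,\qquad h=\ln(1/\eta),\\
b_1=\lceil11000\,h\lambda^2\rceil,\qquad b_2=\lceil11000\,h(1+2\lambda m/n)^2\rceil,
\end{gather*}
and assume $\lambda\le n$. Let $p,q,r$ be the empirical distributions of $S$, $U$ and $S\setminus U$. They satisfy
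\begin{equation}\label{eq:signed}
r=p+a(p-q),\qquad a=\frac{|U|}{n-|U|}\le\frac{2m}n.
\end{equation}
Our target is $M(r^N)$. We can sample from $p$ and $q$, but the minus sign in \eqref{eq:signed} keeps us from sampling $r$. We will instead estimate the target law by a signed measure, and use privacy to show that this measure is almost positive.

\paragraph{Learning algorithm.} The learner outputs $A(S)\sim M(p^N)$. It stores $3(b_1+b_2)$ further independent draws from $p$ as $T(S)$.

\paragraph{Trimming the private learner.} Let $\xi$ be a finite multiset with $|\xi|\ge N$, whose members are indexed by positions. Choose a uniformly random set $I$ of $N$ positions and draw $w\sim M(\xi_I)$. Let $K_0(\xi)$ be the law of $w$. Call $w$ \emph{diffuse} if
\[
\Pr(j\in I\mid w)\le4N/|\xi|\qquad\text{for every position }j.
\]
Let $K(\xi)$ be the restriction of $K_0(\xi)$ to diffuse outputs, without renormalization. For $|\xi|<N$, let $K(\xi)$ be the point mass at $w_0$.

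\paragraph{Unlearning algorithm.} Introduce a variable $t_z$ for each data point $z$, and encode a multiset $v$ as the monomial $t^v=\prod_{z\in v}t_z$. A series $\Xi=\sum_v\Xi_vt^v$ is then a signed mixture of datasets, and we set $K[\Xi]=\sum_v\Xi_vK(v)$. Write $t_r=\sum_zr(z)t_z$, and likewise $t_p,t_q$. A sample of $\mathrm{Poisson}(\lambda)$ independent points from $r$ is encoded by
\begin{equation}\label{eq:exp}
\exp(\lambda(t_r-1))=\exp(\lambda(t_p-1))\,\exp(\lambda a(t_p-t_q)).
\end{equation}
We estimate the right side in small steps. Given i.i.d.\ increments $D_1,D_2,\dots$, a \emph{block with step $\tau$} is
\begin{equation}\label{eq:block}
Y=\sum_{j=0}^{G}\frac{(2\tau)^j}{j!}D_1\cdots D_j,\qquad\Pr(G\ge j)=2^{-j},
\end{equation}
where $G$ is independent of the increments. It uses one increment on average, and $\E Y=\exp(\tau\E D_1)$.

\begin{algorithm}[ht]
\caption{Unlearning from examples}\label{alg}
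\begin{algorithmic}[1]
\Require The view of $U$, the model $A(S)$, and stored points $x_1,x_2,\dots$
\State If $U=\emptyset$, return $A(S)$.
\State Convert the view into independent draws $u_1,\dots,u_k$ from $q$ (Appendix~\ref{app:tools}).
\State Form $b_1$ blocks with step $\lambda/b_1$ and increments $t_x-1$. Form $b_2$ blocks with step $\lambda a/b_2$ and increments $t_x-t_u$. Use fresh points for every increment.
\State If the blocks of either type $i\in\{1,2\}$ need more than $3b_i$ increments, return $w_0$.\label{line:cap}
\State Let $\Xi$ be the product of all blocks, and let $\wh Q=K[\Xi]$.
\State Return a draw from the normalized positive part of $\wh Q$, or $w_0$ if that part is zero.
\end{algorithmic}
\end{algorithm}

The coefficients of $\Xi$ can have exponentially large total weight. A privacy failure of probability $\delta_0$ could therefore overwhelm $\wh Q$, and ordinary group privacy is too weak to control it. The key step is to show that trimming removes the additive error for all group sizes at once.

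\begin{lemma}\label{lem:dom}
Let $r$ be a distribution on a set $X$ of at most $n$ points. For a finite multiset $v$ in $X$, let $\Phi(v)=\E K(\xi+v)$, where $\xi$ consists of $\mathrm{Poisson}(\lambda)$ independent draws from $r$. There is a measure $\rho\ge M(r^N)$ of mass at most $1+4\eta$ such that, for every $v$,
\[
\Phi(v)\le e^{|v|}\rho\qquad\text{and}\qquad0\le1-\Phi(v)(\cW)\le\eta e^{|v|}.
\]
\end{lemma}

With a single dominating measure we can analyze $\wh Q$ separately at each output $w$. The errors of the blocks then form a martingale. The blocks that use the request contribute an error of order $\lambda a/\sqrt{b_2}$, which is the source of the square root.

\begin{theorem}\label{thm:sim}
Suppose $k\ge3b_2$, a quantity of order $(1+N\Lambda m/n)^2\ln(1/\delta)$. For all $S\in\cZ^n$ and $|U|\le m$, the output of Algorithm~\ref{alg} is within total variation distance $\delta$ of $A(S\setminus U)=M(r^N)$. In particular, the scheme is $(0,\delta)$-unlearning.
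\end{theorem}

Both proofs are in Appendix~\ref{app:alg}. Neither mentions the loss, so the theorem applies to any private algorithm.

\paragraph{Memory.} The scheme stores $O(N^2\Lambda^3)$ points. These are independent of $A(S)$ given $S$, so the request may also depend on the published model. If it may depend on the stored state too, one can keep $S$ and draw the points after the request arrives.

\paragraph{Computation.} Algorithm~\ref{alg} uses the output laws of $M$ and may take exponential time. It establishes how much information is needed. Theorem~\ref{thm:eff} gives efficient algorithms for convex losses.

\section{Conclusion}

As long as half of the request stays hidden, deletion capacity is governed by private sample complexity, and $k$ examples improve on privacy by a factor of about $\sqrt k$. Three questions remain. Our two bounds differ by a factor of $\Lambda^2$ in their main terms, and the true logarithmic dependence is unknown. We do not know whether every efficient private learner gives an efficient unlearning algorithm. Finally, our algorithms use a uniform sample of the request and its exact size, and it would be useful to know how much bias they can tolerate.

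\begin{thebibliography}{99}\small
\bibitem[Allouah et al.(2025)]{allouah} Y.~Allouah, J.~Kazdan, R.~Guerraoui, and S.~Koyejo. The utility and complexity of in- and out-of-distribution machine unlearning. \emph{ICLR}, 2025.
\bibitem[Balle et al.(2018)]{balle} B.~Balle, G.~Barthe, and M.~Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. \emph{NeurIPS}, 2018.
\bibitem[Bassily et al.(2019)]{bassily} R.~Bassily, V.~Feldman, K.~Talwar, and A.~Thakurta. Private stochastic convex optimization with optimal rates. \emph{NeurIPS}, 2019.
\bibitem[Beskos et al.(2006)]{beskos} A.~Beskos, O.~Papaspiliopoulos, G.~Roberts, and P.~Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J.~R.~Stat.\ Soc.~B}, 2006.
\bibitem[Bun et al.(2017)]{bsu} M.~Bun, T.~Steinke, and J.~Ullman. Make up your mind: The price of online queries in differential privacy. \emph{SODA}, 2017.
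\bibitem[Cheng et al.(2027)]{cheng} X.~Cheng, I.~Shomorony, and H.~Zhao. Retain-forget limits and tradeoffs in machine unlearning with partial information. arXiv:2612.40003.
\bibitem[Cherapanamjeri et al.(2025)]{cherapanamjeri} Y.~Cherapanamjeri, S.~Garg, N.~Rajaraman, A.~Sekhari, and A.~Shetty. The space complexity of learning-unlearning algorithms. arXiv:2506.13048.
\bibitem[Dwork and Roth(2014)]{dr} C.~Dwork and A.~Roth. \emph{The Algorithmic Foundations of Differential Privacy}. Now Publishers, 2014.
\bibitem[Dwork et al.(2010)]{drv} C.~Dwork, G.~Rothblum, and S.~Vadhan. Boosting and differential privacy. \emph{FOCS}, 2010.
\bibitem[Feldman et al.(2021)]{clones} V.~Feldman, A.~McMillan, and K.~Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. \emph{FOCS}, 2021.
\bibitem[Fitzsimons(2026)]{fitzsimons} J.~Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.
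\bibitem[Ghazi et al.(2023)]{ghazi} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, R.~Meka, and C.~Zhang. User-level differential privacy with few examples per user. \emph{NeurIPS}, 2023.
\bibitem[Ginart et al.(2019)]{ginart} A.~Ginart, M.~Guan, G.~Valiant, and J.~Zou. Making AI forget you: Data deletion in machine learning. \emph{NeurIPS}, 2019.
\bibitem[Goel et al.(2024)]{goel} S.~Goel, A.~Prabhu, P.~Torr, P.~Kumaraguru, and A.~Sanyal. Corrective machine unlearning. arXiv:2402.14015.
\bibitem[Guo et al.(2020)]{guo} C.~Guo, T.~Goldstein, A.~Hannun, and L.~van der Maaten. Certified data removal from machine learning models. \emph{ICML}, 2020.
\bibitem[Huang and Canonne(2023)]{huang} Y.~Huang and C.~Canonne. Tight bounds for machine unlearning via differential privacy. arXiv:2309.00886.
\bibitem[Kasiviswanathan et al.(2011)]{klnrs} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM J.~Comput.}, 2011.
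\bibitem[Keane and O'Brien(1994)]{keane} M.~Keane and G.~O'Brien. A Bernoulli factory. \emph{ACM Trans.\ Model.\ Comput.\ Simul.}, 1994.
\bibitem[Radi\'c et al.(2026)]{radic} L.~Radi\'c, V.~Singhal, and A.~Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519.
\bibitem[Regehr et al.(2026)]{regehr} M.~Regehr, G.~Kamath, and A.~Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527.
\bibitem[Rio(2009)]{rio} E.~Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J.~Theoret.\ Probab.}, 2009.
\bibitem[Sekhari et al.(2021)]{sekhari} A.~Sekhari, J.~Acharya, G.~Kamath, and A.~T.~Suresh. Remember what you want to forget: Algorithms for machine unlearning. \emph{NeurIPS}, 2021.
\bibitem[Shalev-Shwartz et al.(2009)]{ssss} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Stochastic convex optimization. \emph{COLT}, 2009.
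\bibitem[Yoon et al.(2022)]{yoon} Y.~Yoon, J.~Nam, H.~Yun, J.~Lee, D.~Kim, and J.~Ok. Few-shot unlearning by model inversion. arXiv:2205.15567.
\end{thebibliography}

\appendix

\section{Additional notation and tools}\label{app:tools}

For a signed measure $Q$, we write $Q_+,Q_-$ for its positive and negative parts and $\|Q\|_1$ for their combined mass. We use four standard facts.
\begin{enumerate}
\item[(F1)] \emph{Advanced composition} \citep{drv}. Suppose two processes each generate $k$ symbols, and after every history the laws of the next symbol are $(\eps_1,0)$-close. Then the laws of the sequences are $(\eps',\delta)$-close, where $\eps'=\eps_1\sqrt{2k\ln(1/\delta)}+k\eps_1(e^{\eps_1}-1)$.
\item[(F2)] \emph{Subsampling} \citep{balle}. Running an $(\eps_1,\delta_1)$-DP algorithm on a uniformly random $\theta$ fraction of the input, drawn without replacement, is $(\ln(1+\theta(e^{\eps_1}-1)),\theta\delta_1)$-DP.
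\item[(F3)] \emph{Martingale moments} \citep{rio}. For real martingale differences $d_i$ and $h\ge2$, we have $\|\sum_id_i\|_{L^h}^2\le(h-1)\sum_i\|d_i\|_{L^h}^2$.
\item[(F4)] \emph{Gaussian mechanism} \citep[Theorem A.1]{dr}. If $0<\eps<1$ and $\sigma\ge2\|x-x'\|\sqrt{\ln(1.25/\delta)}/\eps$, then $\mathcal N(x,\sigma^2I)\approx_{\eps,\delta}\mathcal N(x',\sigma^2I)$.
\end{enumerate}

A view of $U\ne\emptyset$ yields $k$ independent uniform draws from $U$ as follows. Suppose $j$ distinct positions have been used so far. With probability $j/|U|$, repeat one of them chosen uniformly. Otherwise take the next position in the view.

\section{Missing proofs from Section~\ref{sec:results}}\label{app:results}

\subsection{Proof of Lemma~\ref{lem:decoy}}

Let $R,R'$ be the first $n-m$ entries of $S,S'$, and suppose they differ in $g'\le g$ places. Build a dataset $S^\circ$ from $R$ by replacing each differing entry $R_i$ with a \emph{left pile} of $s$ copies of $R_i$, followed by a \emph{right pile} of $s$ copies of $R_i'$. Append $m-g'(2s-1)\ge0$ arbitrary padding points, so that $|S^\circ|=n$. Let $O$ be the set of $m+g'$ positions in the piles and the padding.

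In experiment $0$, choose one uniformly random \emph{survivor} independently in each left pile. In experiment $1$, do so in each right pile. In both, the request $U$ is $O$ without the survivors, so $|U|=m$. The retained sequence is always $R$ in experiment $0$ and $R'$ in experiment $1$. Let $Q^0,Q^1$ be the output laws in the two experiments. Averaging the unlearning guarantee over the survivors gives
\[
Q^0\approx_{1,\delta}Q(R,\emptyset),\qquad Q^1\approx_{1,\delta}Q(R',\emptyset).
\]

We now compare the two views, revealing one position at a time. All requests consistent with the first $j$ revealed positions give that history the same probability. Conditionally on the history, each survivor is therefore uniform among the unrevealed positions of its pile. Consider an unrevealed position of $O$. If its pile has a survivor and $\ell$ unrevealed positions, it is revealed next with probability $(1-1/\ell)/(m-j)$. In all other cases the probability is $1/(m-j)$.

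Stop the process if some pile has fewer than $s/4$ unrevealed positions. Until then, the conditional laws in the two experiments are $(\eps_1,0)$-close, with $\eps_1=-\ln(1-4/s)\le8/s$. By (F1) the stopped views are $(1,\delta)$-close, because
\[
\frac8s\sqrt{2k\Lambda}+\frac{128k}{s^2}\le\frac{\sqrt2}4+\frac18<1.
\]

Given $U$, the number of revealed positions in a pile is hypergeometric. It has the law of the number of successes in at most $s$ draws without replacement, from a population with success fraction $k/m\le1/2$. By Hoeffding's inequality it exceeds $3s/4$ with probability at most $e^{-s/8}$. There are at most $n$ piles and $s\ge32\Lambda$, so either process stops with probability at most $\delta$. The full views are thus $(1,2\delta)$-close.

The training state has the same law in both experiments and is independent of the view. Hence $Q^0\approx_{1,2\delta}Q^1$. Every link in the chain
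\[
B(S),\quad Q(R,\emptyset),\quad Q^0,\quad Q^1,\quad Q(R',\emptyset),\quad B(S')
\]
is now $(1,2\delta)$-close. The lemma follows since $2(1+e+\dots+e^4)<172$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

We need two lemmas about population risk. The first converts group privacy into a bound on sample complexity.

\begin{lemma}\label{lem:group}
Let $2\Lambda\le g\le n$. Suppose $B:\cZ^n\to\cW$ has excess risk $\gamma$, and $B(S)\approx_{5,172\delta}B(S')$ whenever $S,S'$ differ in at most $g$ positions. Then $N(2\gamma,\delta)\le Cn/g$.
\end{lemma}
\begin{proof}
Set $\nu=\lceil e^{10}/\gamma^2\rceil$ and $N_0=\lceil6n/g\rceil$. On input $y\in\cZ^{\nu N_0}$, let $M_1$ run $B$ on $n$ independent uniform draws from $y$. Changing $\nu$ entries of $y$ affects a $\mathrm{Binomial}(n,1/N_0)$ number of draws. This number has mean at most $g/6$, so by Chernoff's bound it exceeds $g$ with probability at most $2^{-g}\le\delta$. Thus $M_1(y)\approx_{5,173\delta}M_1(y')$ whenever $y,y'$ differ in at most $\nu$ entries.

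Let $y\sim\cD^{\nu N_0}$ and $w\sim M_1(y)$. The guarantee of $B$ for the empirical distribution of $y$ gives $\E\wh F_y(w)\le\E\inf\wh F_y+\gamma\le F^*+\gamma$. Split $y$ into $N_0$ groups of size $\nu$. For one group $J$, let $w'$ be the output after $J$ is resampled. Then $w'$ is independent of $y_J$, so
\[
\E|F(w)-\wh F_{y_J}(w)|\le e^5\,\E|F(w')-\wh F_{y_J}(w')|+173\delta\le\frac{e^5}{2\sqrt\nu}+173\delta\le\gamma.
\]
Averaging over groups shows that $M_1$ has excess risk $2\gamma$. Finally, run $M_1$ on a random $1/200$ fraction of $200\nu N_0$ samples. This preserves the excess risk and is $(1,\delta)$-DP by (F2).
\end{proof}

The second lemma controls the effect of a request that depends on the data.

\begin{lemma}\label{lem:risk}
If $M:\cZ^N\to\cW$ has excess risk $\gamma/2$, then for all $\cD$ and $m<n$,
\[
\E_S\max_{|U|\le m}\E_{w\sim M(r^N)}F(w)-F^*\le\frac\gamma2+\frac{2m}n+\frac Nn+\sqrt{\frac{N\ln n}{2n}}.
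\]
\end{lemma}
\begin{proof}
For a tuple $I\in[n]^N$, let $G_I=\E_{w\sim M(S_I)}[F(w)-\wh F_S(w)]$. The positions in $I$ contribute at most $N/n$. Given $S_I$, the other positions contribute independent centered terms, each in an interval of length $1/n$. Hoeffding's lemma gives $\E e^{\theta(G_I-N/n)}\le e^{\theta^2/(8n)}$ for $\theta>0$. Since there are $n^N$ tuples,
\[
\E\max_IG_I\le N/n+\sqrt{N\ln n/(2n)}.
\]
For every request, $M(r^N)$ is a mixture of the laws $M(S_I)$. Also $|\wh F_S-\wh F_{S\setminus U}|\le m/n$ everywhere. Applying the guarantee of $M$ to the distribution $r$ yields
\[
\E_{w\sim M(r^N)}F(w)\le\max_IG_I+\inf\wh F_S+\gamma/2+2m/n.
\]
The right side does not depend on $U$, and $\E\inf\wh F_S\le F^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Take a learner $M$ that attains $N=N_+$. For small $c$, the assumption $N\le cn/\Lambda$ ensures $\lambda\le n$. If also $m\le cn$, Lemma~\ref{lem:risk} shows that any scheme within total variation $\delta$ of $M(r^N)$ meets the risk target $\gamma$. There are two such schemes. If $m\le k$, store $S$, read all of $U$ and sample $M(r^N)$ exactly. If $m\le c\sqrt k\,n/(N\Lambda^{3/2})$, then $k\ge C\Lambda$ implies $k\ge3b_2$, and Theorem~\ref{thm:sim} applies. Take the better scheme and halve $c$.

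(b) Suppose $m=m_k$ exceeds both $2k$ and $C\Lambda^3$. In Lemma~\ref{lem:decoy} we then have $s\le33\sqrt{m\Lambda}$, so $g\ge2\Lambda$ and $g\ge m/(4s)$ when $C$ is large. The learner $B$ has excess risk $\gamma$ by the definition of capacity. Lemma~\ref{lem:group} gives $N_-\le Cn/g\le C'\sqrt{k\Lambda}\,n/m$, which rearranges to the claim.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:convex}}

For $f\in\mathcal F_d$ and $\delta'\le1/N^2$, \citet{bassily} give a $(1,\delta')$-DP learner with excess risk $O(1/\sqrt N+\sqrt{d\ln(1/\delta')}/N)$. Taking $\delta'=\delta/(20n^2)$ shows $N_+=O(\sqrt{d\Lambda})$. Theorem~\ref{thm:main}(a) then gives the lower bound on $m_k$.

For the upper bound, take $\cZ=\{\pm1/\sqrt d\}^d$ and $f(w,z)=\|w-z\|^2/4$. We show $N_-=\Omega(\sqrt d)$ by the standard fingerprinting argument \citep{bsu}. Let $\theta$ be uniform on $[-1,1]$, and let $x_1,\dots,x_N$ be independent signs of mean $\theta$. Let $\phi$ be any estimator, and put $\psi(\theta)=\E[\phi\mid\theta]$. Differentiating gives $\E[(\phi-\theta)\sum_i(x_i-\theta)\mid\theta]=(1-\theta^2)\psi'(\theta)$. Integrating by parts, we get
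\[
\E\Big[(\phi-\theta)\sum_i(x_i-\theta)+(\phi-\theta)^2\Big]\ge\E\big[2\theta\psi+(\psi-\theta)^2\big]\ge\E\theta^2=\frac13.
\]
Apply this to each coordinate of a product distribution on $\cZ$ whose mean $\bar z$ is uniform on $[-1/\sqrt d,1/\sqrt d]^d$. A learner with excess risk $2\gamma$ has $\E\|w-\bar z\|^2\le8\gamma\le1/6$. Hence $\sum_i\E\langle w-\bar z,z_i-\bar z\rangle\ge1/6$.

Let $w'$ be the output after $z_i$ is resampled. Then $\E\langle w'-\bar z,z_i-\bar z\rangle^2\le1/(6d)$, and all these inner products are at most $4$ in absolute value. Privacy therefore bounds each term of the sum by $e/\sqrt{6d}+4\delta\le6/\sqrt d$. So $N_-\ge\sqrt d/36$, and Theorem~\ref{thm:main}(b) finishes the proof.\qed

\section{Missing details from Section~\ref{sec:alg}}\label{app:alg}

\subsection{Proof of Lemma~\ref{lem:dom}}

\paragraph{Trimming loses little mass.} Fix $\xi$ with $|\xi|\ge N$, and let $K_j$ be the law of $w$ given $j\in I$. If $j\notin I$, replace a uniformly random member of $I$ by $j$. This couples $I$ with a uniform $N$-set containing $j$, and the two sets differ by at most one replacement. So $K_j(E)\le eK_0(\xi)(E)+\delta_0$ for all events $E$.

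Let $E_j$ be the set of $w$ with $\Pr(j\in I\mid w)>4N/|\xi|$. Bayes' rule gives $K_j(E_j)\ge4K_0(\xi)(E_j)$. Thus $K_0(\xi)(E_j)\le\delta_0/(4-e)\le\delta_0$, and a union bound gives $K(\xi)(\cW)\ge1-|\xi|\delta_0$. The last bound also holds when $|\xi|<N$. Since $\lambda\le n$,
\[
1-\Phi(v)(\cW)\le(\lambda+|v|)\delta_0\le\eta(1+|v|)\le\eta e^{|v|}.
\]

\paragraph{Domination when $\xi$ is large.} Fix $\xi$ with $|\xi|\ge\lambda/2$, and a multiset $v$ of size $\ell\ge1$. In the experiment that defines $K(\xi+v)$, let $J$ be the number of selected positions that belong to $v$. For diffuse $w$ we have $\E[J\mid w]\le4N\ell/|\xi|\le8\ell/L$. By Markov's inequality, $\Pr(J\le16\ell/L\mid w)\ge1/2$. Hence
\begin{equation}\label{eq:markov}
K(\xi+v)(E)\le2\Pr(w\in E,\ J\le16\ell/L).
\end{equation}

For $0\le i\le N$, define
\[
H_i(\xi)=\sum_{y\in X^i}\E M(y,\xi'),
\]
where $\xi'$ is a uniformly random selection of $N-i$ positions of $\xi$. This measure has mass at most $n^i$, does not depend on $v$, and dominates the law of $w$ given $J=i$. Also $H_0(\xi)=K_0(\xi)$. If $i\le16\ell/L$, then $e^{-\ell}\le e^{-iL/16}=(\eta/n)^i$. Since $2e^{-\ell}\le1$, inequality \eqref{eq:markov} gives
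\begin{equation}\label{eq:large}
e^{-|v|}K(\xi+v)\le K_0(\xi)+2\sum_{i=1}^N(\eta/n)^iH_i(\xi).
\end{equation}
This also holds for $v=\emptyset$. The second term has mass at most $2\eta/(1-\eta)\le3\eta$.

\paragraph{Averaging over $\xi$.} The event $|\xi|<\lambda/2$ has probability at most $e^{-\lambda/8}=(\eta/n)^{2N}$. On this event, bound $K(\xi+v)$ by the point mass at $w_0$ plus $\sum_{y\in X^N}M(y)$. That measure does not depend on $v$ and has mass at most $2n^N$. Its contribution to the average therefore has mass at most $\eta$.

Conditionally on any size $|\xi|\ge N$, we have $\E K_0(\xi)=M(r^N)$. So the first term of \eqref{eq:large} contributes at most $M(r^N)$ to the average. Let $\rho$ be $M(r^N)$ plus the other two contributions. Its mass is at most $1+4\eta$, and $e^{-|v|}\Phi(v)\le\rho$ for all $v$.\qed

\subsection{Proof of Theorem~\ref{thm:sim}}

Let $X$ be the set of distinct points of $S$. We work with power series in $(t_z)_{z\in X}$ for which
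\[
\|\Xi\|=\sum_v|\Xi_v|\,e^{|v|}
\]
is finite. They form a commutative Banach algebra with $\|1\|=1$. The next lemma captures the cancellation between blocks.

\begin{lemma}\label{lem:mart}
Let $h\ge2$. Let $Z_1,\dots,Z_b$ be independent random elements of this algebra with $\E Z_i=1$ and $\|Z_i-1\|\le\zeta_i$, where $h\sum_i\zeta_i^2\le1/16$. For every linear functional $\phi$ of norm at most $1$,
\[
\|\phi(Z_1\cdots Z_b-1)\|_{L^h}\le1/3.
\]
\end{lemma}
\begin{proof}
Write $\Pi_i=Z_1\cdots Z_i$. We prove the bound for $\Pi_i$ by induction on $i$, for all $\phi$ simultaneously. It is trivial for $\Pi_0=1$. The variable $\phi(\Pi_i-1)$ is the sum over $j\le i$ of the martingale differences $d_j=\phi(\Pi_{j-1}(Z_j-1))$. Given $Z_j$, the map $\Xi\mapsto\phi(\Xi(Z_j-1))$ is a fixed functional of norm at most $\zeta_j$, and $\Pi_{j-1}$ is independent of $Z_j$. The induction hypothesis gives $\|d_j\|_{L^h}\le(1+1/3)\zeta_j$. By (F3), $\|\phi(\Pi_i-1)\|_{L^h}\le\frac43\cdot\frac14=\frac13$.
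\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
The case $U=\emptyset$ is immediate. Otherwise, consider first the algorithm without Line~\ref{line:cap}, with unlimited independent draws from $p$ and $q$.

\paragraph{Centering the blocks.} For a block $Y_i$ with step $\tau_i$ and mean increment $\bar D_i$, set $Z_i=Y_i\exp(-\tau_i\bar D_i)$. These elements are independent and have mean $1$. Every increment has norm at most $2e$. So \eqref{eq:block} gives $\|Y_i-1\|\le e^{4e\tau_i}-1$, and $\|\exp(-\tau_i\bar D_i)-1\|\le e^{2e\tau_i}-1$. As $\tau_i\le1/100$,
\[
\|Z_i-1\|\le e^{6e\tau_i}-1\le18\tau_i=:\zeta_i.
\]
Lemma~\ref{lem:mart} applies to $\Pi=\prod_iZ_i$, because
\[
h\sum_i\zeta_i^2=324h\Big(\frac{\lambda^2}{b_1}+\frac{\lambda^2a^2}{b_2}\Big)\le\frac{648}{11000}<\frac1{16}.
\]
By \eqref{eq:exp}, $\Xi=\exp(\lambda(t_r-1))\,\Pi$. The definition of $\Phi$ says that $K[\exp(\lambda(t_r-1))\,t^v]=\Phi(v)$. All sums converge absolutely, so
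\[
\wh Q=\sum_v\Pi_v\Phi(v)\qquad\text{and}\qquad\E\wh Q=\Phi(\emptyset),
\]
where $\Pi_v$ is the coefficient of $t^v$ in $\Pi$.

\paragraph{The negative part.} Take $\rho$ from Lemma~\ref{lem:dom}. For each of the countably many $v$, let $w\mapsto\phi_w(t^v)\in[0,e^{|v|}]$ be a density of $\Phi(v)$ with respect to $\rho$. For fixed $w$, this extends to a linear functional $\phi_w$ of norm at most $1$. The density of $\wh Q$ is $\phi_w(1)+\Delta_w$, where $\Delta_w=\phi_w(\Pi-1)$. Lemma~\ref{lem:mart} gives $\E|\Delta_w|^h\le3^{-h}\le\eta$.

The negative part of this density is at most
\[
1-\phi_w(1)+\max\{|\Delta_w|-1,0\}\le1-\phi_w(1)+|\Delta_w|^h.
\]
The integral of $1-\phi_w(1)$ against $\rho$ is $\rho(\cW)-\Phi(\emptyset)(\cW)\le5\eta$. Therefore
\begin{equation}\label{eq:neg}
\E\wh Q_-(\cW)\le5\eta+(1+4\eta)\eta\le7\eta.
\end{equation}

\paragraph{The total mass.} Every increment vanishes when all variables are set to $1$, so $\sum_v\Pi_v=1$. Hence $1-\wh Q(\cW)=\psi(\Pi)$, where $\psi(t^v)=1-\Phi(v)(\cW)$. This functional has norm at most $\eta$ by Lemma~\ref{lem:dom}. Lemma~\ref{lem:mart} then gives
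\begin{equation}\label{eq:mass}
\E|1-\wh Q(\cW)|\le4\eta/3\le2\eta.
\end{equation}

\paragraph{The output law.} Let $\bar Q$ be the probability measure from which the algorithm samples. Whether or not $\wh Q_+$ is zero, $\|\bar Q-\wh Q_+\|_1=|1-\wh Q_+(\cW)|$. By \eqref{eq:neg} and \eqref{eq:mass},
\[
\E\|\bar Q-\wh Q\|_1\le\E|1-\wh Q(\cW)|+2\,\E\wh Q_-(\cW)\le16\eta.
\]
Comparing both $\Phi(\emptyset)$ and $M(r^N)$ with $\rho$ gives $\|\Phi(\emptyset)-M(r^N)\|_1\le9\eta$. So the output law $\E\bar Q$ is within total variation $25\eta/2$ of $M(r^N)$.

It remains to restore Line~\ref{line:cap}. Since $\E(3/2)^G=2$, a family of $b$ blocks needs more than $3b$ increments with probability at most $(16/27)^b\le e^{-b/2}$. This is at most $\eta$ for each of $b_1$ and $b_2$. Outside these two events, the stored points and the $k\ge3b_2$ draws suffice. The total error is at most $25\eta/2+2\eta\le\delta$. Finally, $Q(S\setminus U,\emptyset)=M(r^N)$ by construction.
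\end{proof}

\section{Efficient algorithms for convex loss functions}\label{app:convex}

We prove Theorem~\ref{thm:eff}. Assume $m\le n/2$ and put $\bar a=2m/n$, so $a\le\bar a\le1$. Fix a measurable choice of subgradients, and let $\wh g(w)$ be the average of $\nabla f(w,u)$ over $k'$ fresh draws $u\sim q$. Its expected distance from $\nabla\wh F_U(w)$ is at most $1/\sqrt{k'}$. By McDiarmid's inequality, with probability at least $1-\delta'$,
\begin{equation}\label{eq:conc}
\|\wh g(w)-\nabla\wh F_U(w)\|\le\big(1+\sqrt{2\ln(1/\delta')}\big)/\sqrt{k'}.
\end{equation}
For an empty request, $a=0$ and the terms involving $\wh g$ are omitted.

\paragraph{Convex losses.} Let $J$ be a sufficiently large constant multiple of $1/\gamma^2$, and let $k'=\lfloor k/J\rfloor$. Run $J$ steps of projected gradient descent from $0$ with step size $1/\sqrt J$, and return the average iterate. At each step use the direction
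\[
(1+a)\nabla\wh F_S(w)-a\,\wh g(w)+\mathcal N(0,I/d).
\]
By \eqref{eq:signed}, its conditional mean is $\nabla\wh F_{S\setminus U}(w)$. Its second moment is at most $10$. The standard bound for stochastic gradient descent gives expected suboptimality $O(1/\sqrt J)$ for $\wh F_{S\setminus U}$. Dudley's entropy bound gives $\E\sup_w|\wh F_S(w)-F(w)|=O(\sqrt{d/n})$. The excess risk is therefore $O(1/\sqrt J+m/n+\sqrt{d/n})$, which is at most $\gamma$ for $m\le cn$ and $n\ge Cd$.

The reference run on $S\setminus U$ uses the direction $\nabla\wh F_{S\setminus U}(w)+\mathcal N(0,I/d)$. By \eqref{eq:conc}, at any common iterate the two Gaussian centers differ by at most $C\bar a\sqrt{\ln(1/\delta)/k}$, except with probability $\delta/(2J)$. If $\bar a\le c\eps\sqrt{k/d}/\ln(1/\delta)$, then (F4) shows that the laws of each step are $(\eps/J,\delta/J)$-close. Composition over the $J$ steps proves (a).

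\paragraph{Strongly convex losses.} Store the empirical minimizer $\wh w$ and $H=\nabla^2\wh F_S(\wh w)$. With $k'=k$, return the projection onto $\cW$ of
\[
\wh w+aH^{-1}\wh g(\wh w)+\mathcal N(0,\sigma^2I),\qquad
\sigma=\frac{C\sqrt{\ln(1/\delta)}}{\eps}\Big(\bar a^2+\bar a\sqrt{\frac{\ln(1/\delta)}k}\Big).
\]
The same $\sigma$ is used for every request, including the empty one. This is a version of the update of \citet{guo} and \citet{sekhari} with a sampled gradient and the Hessian of the full dataset.

Let $R=S\setminus U$, and let $\wh w+\Delta$ minimize $\wh F_R$. Stationarity and \eqref{eq:signed} give $\nabla\wh F_R(\wh w)=-a\nabla\wh F_U(\wh w)$, so $\|\Delta\|\le a/\mu$. Equation \eqref{eq:signed} also gives $\|\nabla^2\wh F_R(\wh w)-H\|\le a\beta$. Expanding $\nabla\wh F_R(\wh w+\Delta)=0$ around $\wh w$, we obtain
\[
\|\Delta-aH^{-1}\nabla\wh F_U(\wh w)\|\le\frac1\mu\Big(a\beta\|\Delta\|+\frac\kappa2\|\Delta\|^2\Big)=O(a^2).
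\]
Combine this with \eqref{eq:conc}. Except with probability $\delta/2$, the center of our Gaussian is within $O(\bar a^2+\bar a\sqrt{\ln(1/\delta)/k})$ of $\wh w+\Delta$, the center in the reference run. By (F4), the scheme is $(\eps,\delta)$-unlearning.

The empirical minimizer of a $1$-Lipschitz, $\mu$-strongly convex loss has expected excess risk at most $4/(\mu n)$ \citep{ssss}. For every request, the output is at expected distance at most $\bar a/\mu+\sigma\sqrt d$ from $\wh w$. Its excess risk is thus at most $4/(\mu n)+\bar a/\mu+\sigma\sqrt d$. This is at most $\gamma$ for the stated number of deletions, which proves (b).\qed

\end{document}
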